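# SUPERLINEAR NUMBER OF STEPS OF THE SIMPLEX METHOD WITH PARTIAL PRICING FOR A RANDOM LINEAR PROGRAM WITH A CONVEXITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## Abstract

From an unproved assumption about the incoming variable, Dantzig estimated that a linear program with $m+1$ equations and $n=O(m)$ random columns is solved in $O(m)$ steps. We show that no linear bound holds for two kinds of partial pricing. The columns are independent and uniform in a ball centered on the cost axis, and $(2+\kappa)m\le n\le Km$, with $\kappa,K$ fixed and $m\to\infty$.

(1) Let the starting basis be chosen without using the costs. Let each incoming column be picked, in any way, from a fresh random list of $N$ columns. Then with probability tending to 1,

$$\mathrm{ITER}\ \ge\ c\,m\,\exp\Big(\frac{c\log m}{\sqrt{\log m}+\log N}\Big).$$

This is superlinear whenever $N=m^{o(1)}$. For the Random-Edge rule it is $c\,m\,e^{c\sqrt{\log m}}$.

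(2) Let the starting basis lie among the first $(2+\kappa/2)m$ columns. Let the columns be priced in segments of length $N\le\kappa m/8$, always beginning with the first segment. Then

$$E\,\mathrm{ITER}\ \ge\ c\,m\,(m/N)^{2/3}/\log(2m/N).$$

This is superlinear whenever $N=o(m)$. For Bland's rule it has order $m^{5/3}/\log m$.

The case in which every column is priced on every step is not decided.

## The Approach

Dantzig [8] treats the right hand side as if it were placed afresh, uniformly, in each covering simplex. The incoming variable then has a value of order $1/m$. For distributions modeled on the ball and $n=O(m)$, he arrives at fewer than $4.2m$ steps. He expects the assumption to overestimate the number of steps and leaves its justification open.

The assumption overlooks that a variable which has just come in is small, and so is likely to go out again. We show that this excludes a linear bound unless the order of the incoming columns is chosen with care.

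We observe the basis at up to $m^{1/10}$ checkpoints. The probability that all the observed bases are feasible is bounded by an average of products, with one factor per column. Each factor is computed from a Gaussian process of unknown covariance. Whatever the covariance, most exchanges between long-staying columns carry a penalty, and on some time scale a fast path consists mostly of such exchanges. A rule can offset the penalties only by concentrating on a few orders of entry, which short random lists do not permit. This gives Theorem 1, which holds for arbitrary costs and starting bases, and from it result (1). Result (2) has a separate, shorter proof.

The classical average-case analyses concern parametric rules. They include Borgwardt's upper bounds [5] and the quadratic upper and lower bounds of Adler and Megiddo [1]. The lower bound of Borgwardt and Huhn [6] covers all rules, but is aimed at programs with many more inequalities than variables. Superlinear bounds for Bland's rule [2] and for Random-Edge [3], [10] use specially built programs, while the evidence on random programs is experimental [2], [12]. We know of no earlier superlinear bound for these rules with rotation-invariant columns and $n=O(m)$.

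## Geometry of the Problem and Assumptions About the Columns

The linear program is: FIND $\lambda_j\ge0$, min $z$:

$$\sum_{j=1}^nP_j\lambda_j=0,\qquad\sum_{j=1}^n\lambda_j=1,\qquad\sum_{j=1}^nc_j\lambda_j=z,\qquad P_j\in R^m .$$

A set $B$ of $m+1$ indices is a *feasible basis* if the simplex on its $P_j$ covers the origin. Its *solution plane* passes through the points $a_j=(P_j,c_j)$, $j\in B$, and cuts the cost axis at the value $z$ of $B$. The reduced cost $\delta_j$ is the height of $a_j$ above this plane. A step brings in an *improving* column $s$, one with $\delta_s<0$, and lowers $z$ by $\lambda_s|\delta_s|$. ITER is the number of steps of Phase II. The *distance* between two bases is $|B'\setminus B|$.

Throughout, $K$ and $0<\kappa\le1$ are fixed, $m<n\le Km$, and $m$ is large. The letters $c,C$ denote positive constants depending at most on $K,\kappa$. We use the following published facts.

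* **Concentration** [7, Theorem 5.6]. Let a Lipschitz function of independent standard normal variables have squared Lipschitz constant at most $\Lambda$. It deviates from its mean by $t$ or more in a given direction with probability at most $e^{-t^2/2\Lambda}$.
* **Covering** [14]. The probability that $k$ independent symmetric points in general position in $R^d$ fail to cover the origin is $2^{1-k}\sum_{i<d}\binom{k-1}{i}$.
* **Gaussian matrices** [11], [13]. With probability tending to 1, an $m\times n$ standard Gaussian matrix has norm at most $C\sqrt m$, and all its null vectors satisfy $|x|_2\le C|x|_1/\sqrt m$.
* **Sampling** [4]. Let a family of half-spaces cut out at most $Y$ subsets of any $2k$ points. Then $k\ge8/p$ independent sample points miss some member of measure at least $p$ with probability at most $2Y2^{-pk/2}$. For half-spaces in $R^q$ and $2k>q$, one may take $Y=(2ek/(q+1))^{q+1}$.

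Until the ball is introduced, **we assume only that the directions $P_j/|P_j|$ are independent and uniform.** Give these directions new independent lengths, so that they become the columns of a standard Gaussian matrix $G$. For each set $S$ of $m+1$ indices, the submatrix $G_S$ has a unit null vector. It is unique up to sign and uniform on the sphere. The set $S$ is feasible exactly when this vector can be taken positive.

Put $\theta=e^{-\sqrt m}$. Call $G$ *regular* if for every such $S$:

(a) $\det(I+G_S^TG_S)\le m!\,\exp(m^{0.8})$;

(b) at most $m^{2/3}$ coordinates of the unit null vector are smaller than $\theta$ in absolute value.

The determinant in (a) is at most $\det(\sqrt m\,I+G_SG_S^T)$. Expanding in principal minors, the latter has mean

$$(m+1)!\sum_i\binom mi\frac{m^{i/2}}{(i+1)!}\le(m+1)!\,\exp(2m^{3/4}).$$

Its logarithm has squared Lipschitz constant at most $m\max_s(2s/(\sqrt m+s^2))^2=\sqrt m$. By Jensen's inequality and concentration, (a) fails for a given $S$ with probability at most $\exp(-m^{1.1}/8)$.

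Any $k\le m/2$ coordinates of the null vector have joint density at most $m^{k/2}$. So (b) fails for a given $S$ with probability at most $2^{m+1}(2\theta\sqrt m)^{m^{2/3}}$. There are at most $2^{Km}$ sets $S$. Therefore

$$\Pr(G\text{ is not regular})=o(e^{-m}).\tag{1}$$

## Estimating the Probability That Given Bases Are All Feasible

Fix sets $S_0,\dots,S_M$ of $m+1$ indices each, with $M\le m^{1/10}$, and a set $U$ of exceptional columns. Say the sets are *feasible off $U$* if each $G_{S_\tau}$ has a unit null vector whose coordinates outside $U$ are all at least $\theta$. The *history* of column $j$ is $I_j=\{\tau:j\in S_\tau\}$. We bound the probability of feasibility in terms of the separate histories.

Let $Q$ be a positive definite matrix and let $(x_0,\dots,x_M)$ be centered Gaussian with covariance $Q^{-1}$. Given the earlier coordinates, $x_\tau$ has a mean $\mu_\tau$, linear in them, and a constant variance $\sigma_\tau^2$. Thus

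$$x^TQx=\sum_\tau(x_\tau-\mu_\tau)^2/\sigma_\tau^2,\qquad\prod_\tau\sigma_\tau=(\det Q)^{-1/2}.$$

Define the *weight* of a history $I$ by

$$F_Q(I)=\int e^{-x^TQx/2}\prod_{\tau\in I}\frac{dx_\tau}{\sqrt{2\pi}\,\sigma_\tau},$$

where $x_\tau>0$ on $I$ and $x_\tau=0$ off $I$. Equivalently, $F_Q(I)$ is the expected product of the factors generated as follows, for $\tau=0,\dots,M$:

* If $\tau\in I$, draw $x_\tau$ from $N(\mu_\tau,\sigma_\tau^2)$. The factor is 1 if $x_\tau>0$ and 0 otherwise.
* If $\tau\notin I$, set $x_\tau=0$. The factor is $h_\tau=\exp(-\mu_\tau^2/2\sigma_\tau^2)$.

In particular, the integral is at most 1 even when the sign conditions are removed.

Put $\beta=2(m+1)/\theta^2$. Let $X$ range over the $n\times(M+1)$ matrices whose column $\tau$ is supported on $S_\tau$ and positive on $S_\tau\setminus U$. With $|\cdot|$ the Euclidean norm of all entries, consider

$$J=(2\pi)^{-(m+1)(M+1)/2}\int\exp\big(-\tfrac12|X|^2-\tfrac\beta2|GX|^2\big)\,dX .$$

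First suppose that $G$ is regular and the sets are feasible off $U$. The integral is a product over $\tau$. In factor $\tau$, keep only the vectors $x^*+y$, where $x^*$ is the given null vector and $|y|<\theta$. These satisfy the sign conditions and have length at most 2. A centered Gaussian vector with inverse covariance $\beta(I+G_{S_\tau}^TG_{S_\tau})$ has mean square length at most $\theta^2/2$. It therefore lies in $|y|<\theta$ with probability at least $1/2$. By (a), each factor of $J$ is at least

$$J_0=\tfrac12e^{-2}\beta^{-(m+1)/2}\big(m!\exp(m^{0.8})\big)^{-1/2}.$$

Next we bound $EJ$. If $H$ is an $m\times(M+1)$ standard Gaussian matrix, then

$$Ee^{-\beta|GX|^2/2}=\det(I+\beta X^TX)^{-m/2}=Ee^{-\beta|HX^T|^2/2}.$$

After this substitution the integral is a product over the *rows* of $X$, with $Q=I+\beta H^TH$. Every $\tau$ belongs to exactly $m+1$ histories. Hence

$$EJ\le E\Big[(\det Q)^{-(m+1)/2}\prod_{j\notin U}F_Q(I_j)\Big]=Z\int\prod_{j\notin U}F_Q(I_j)\,d\nu(Q).$$

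Here $Z=E(\det Q)^{-(m+1)/2}$, and $\nu$ is a probability distribution depending only on $m$ and $M$.

Let $r_\tau$ be the distance of column $\tau$ of $H$ from the span of the earlier columns. The $r_\tau^2$ are independent chi-square variables with $m-\tau$ degrees of freedom. The successive Schur complements of $Q$ are the minima of $|y|^2+\beta|Hy|^2$ over vectors with $y_\tau=1$ and later coordinates zero. Thus $\det Q\ge\prod(1+\beta r_\tau^2)$. Bounding the Gaussian density by its maximum gives

$$E(1+\beta r_\tau^2)^{-(m+1)/2}\le(2\beta)^{-(m-\tau)/2}\,\frac{\Gamma(\frac{\tau+1}2)}{\Gamma(\frac{m+1}2)}.$$

Now $\sqrt{m!}\le m2^{m/2}\Gamma(\frac{m+1}2)$, $\log\beta=O(\sqrt m)$, and $\tau\le m^{1/10}$. So the right hand side is at most $J_0\exp(m^{0.8})$, and $Z\le e^mJ_0^{M+1}$. Markov's inequality applied to $J$ yields

**Lemma 1:** *For all $S_0,\dots,S_M$ with $M\le m^{1/10}$, and all $U$,*

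$$\Pr(G\text{ regular, sets feasible off }U)\le e^m\int\prod_{j\notin U}F_Q(I_j)\,d\nu(Q).$$

## Estimating the Survival of an Incoming Variable

The estimates that follow hold for every $Q$. Let $L$ divide $M$. Cut the times $1,\dots,M$ into *stages* $\{s+1,\dots,s+L\}$, where $s$ is a multiple of $L$. For $\tau$ in such a stage let

$$V_\tau=\mathrm{Var}(x_\tau\mid x_0,\dots,x_s),\qquad\pi_\tau=\Pr(x_\tau,\dots,x_{s+L}>0\mid x_0=\dots=x_{\tau-1}=0).$$

Put $\gamma=10^{-4}$. Call $\tau$ *stiff* if $V_\tau>L^4\sigma_\tau^2$. Call it *fragile* if it is not stiff and $\pi_\tau\le L^{-2\gamma}$. We show that nearly every time is one or the other.

Let $t_1<\dots<t_r$ be times in one stage that are not stiff, with $r\ge\sqrt L$. Write $x_t=\sum_{u\le t}b_{tu}\eta_u$, where the $\eta_u=(x_u-\mu_u)/\sigma_u$ are independent standard normal variables. For $k\le j$ let

$$v_{kj}=\sum_{u=t_k}^{t_j}b_{t_ju}^2,\qquad\Delta_{kj}=v_{kj}-v_{k+1,j},\qquad v_{j+1,j}=0 .$$

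Since $t_j$ is not stiff, $v_{1j}\le L^4v_{jj}$. Therefore

$$\sum_{k<j}\Delta_{kj}/v_{kj}\le\log(v_{1j}/v_{jj})\le4\log L.\tag{2}$$

For $i\le j$, the variable $y_{ij}=v_{ij}^{-1/2}\sum_{u=t_i}^{t_j}b_{t_ju}\eta_u$ is standard normal. Let

$$Y_i=\sum_{j\ge i}\frac{\max(-y_{ij},0)}{j-i+1}.$$

Then $\pi_{t_i}\le\Pr(Y_i=0)$. Group the $\eta_u$ according to $t_k\le u<t_{k+1}$, with $t_{r+1}=t_r+1$. The squared Lipschitz constant of $Y_i$ is at most

$$\sum_{k\ge i}\Big(\sum_{j\ge k}\frac{\sqrt{\Delta_{kj}/v_{ij}}}{j-i+1}\Big)^2\le\Lambda_i=3\sum_{i\le k\le j}\frac{\Delta_{kj}/v_{ij}}{\sqrt{(k-i+1)(j-i+1)}}.$$

Here we used the Cauchy–Schwarz inequality and $\sum_{l\ge a}l^{-3/2}\le3a^{-1/2}$. Split the last sum into two parts.

In the terms with $k-i+1>j-k$, the denominator is at least $(j-i+1)/\sqrt2$. Since $\sum_{k=i}^j\Delta_{kj}=v_{ij}$, these terms total at most $\sqrt2(1+\log L)$ for each $i$.

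In the other terms $k<j$. Use $v_{ij}\ge v_{kj}$ and sum over $i$ first, noting that $\sum_{a=1}^d(a(a+d))^{-1/2}\le2$ with $d=j-k$. By (2), their total over all $i,j,k$ is at most $8r\log L$.

Thus $\sum_i\Lambda_i\le30r\log L$ for large $L$, and some $i\le\lceil r/2\rceil$ has $\Lambda_i\le60\log L$. For this $i$,

$$EY_i\ge(2\pi)^{-1/2}\log(r/2)\ge\tfrac16\log L .$$

Concentration gives $\Pr(Y_i=0)\le L^{-1/4320}$, so $t_i$ is fragile. We have proved

**Lemma 2:** *If $L$ exceeds an absolute constant, each stage contains fewer than $\sqrt L$ times that are neither stiff nor fragile.*

## Summing Over the Histories of One Column

A *run* of a history $I$ is a maximal interval in $I$. At a time $\tau\ge1$, the history has an *entry* if $\tau\in I$ and $\tau-1\notin I$. It has an *exit* if $\tau\notin I$ and $\tau-1\in I$.

Let $\tau$ lie in the stage $\{s+1,\dots,s+L\}$. An entry at $\tau$ is *lasting* if $[\tau,s+L]\subset I$. An exit at $\tau$ is *lasting* if $[s,\tau-1]\subset I$. A run is *marked* if it begins with a lasting entry at a fragile time or ends with a lasting exit at a stiff time.

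Let $e(I)$ count the entries and $k(I)$ the marked runs. We show that marked runs have little weight. Assume $L^2\le M\le m^{1/10}$.

Put $A=8\sqrt{\log m}$ and let $\Phi$ be the normal distribution function. For all real $t$,

$$e^{-t^2/2}\le A\,\Phi(-t)+m^{-2}.\tag{3}$$

This is clear for $t\le0$ and for $t\ge2\sqrt{\log m}$. In between it follows from $\Phi(-t)\ge e^{-t^2/2}/(\sqrt{2\pi}(1+t))$.

**Any run.** Fix arbitrary values $x_0,\dots,x_{a-1}$. Continue the Gaussian process freely from time $a$, and let $\tau^*$ be the first time $\tau\ge a$ with $x_\tau\le0$. A run starting at $a$ with exit at $\tau$ contributes the weight $E[h_\tau;\tau^*\ge\tau]$. By (3) this is at most $A\Pr(\tau^*=\tau)+m^{-2}$. The run with no exit contributes $\Pr(\tau^*>M)$. So the runs starting at $a$ and containing $t$ have total weight at most

$$A\Pr(\tau^*>t)+1/m\ \le\ 2A.\tag{4}$$

**Runs marked at the exit.** Let $\tau$ be stiff, in the stage following $s\ge a$. Given $x_0,\dots,x_s$, let $x_\tau$ have mean $\bar\mu$. Then $\mu_\tau$ has mean $\bar\mu$ and variance $V_\tau-\sigma_\tau^2$. The conditional expectation of $h_\tau$ is therefore

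$$\frac{\sigma_\tau}{\sqrt{V_\tau}}\,e^{-\bar\mu^2/2V_\tau}\le L^{-2}\big(A\Pr(x_\tau\le0\mid x_0,\dots,x_s)+m^{-2}\big).$$

Hence a lasting exit at $\tau$ has weight at most $L^{-2}A\Pr(s<\tau^*\le s+L)+m^{-2}$. Sum over the times in a stage and then over the stages. The runs starting at $a$ and marked at the exit have total weight at most

$$2A/L.\tag{5}$$

**Runs marked at the entry.** Earlier runs of the same column may give the new run a drift. Suppose the column had an exit at time $t$, and fix the values up to $t$. For $\tau>t$, let $d_\tau$ be the value of $\mu_\tau/\sigma_\tau$ when all coordinates after $t$ are zero. Waiting until an entry at $a$ contributes the factor

$$\exp\Big(-\tfrac12\sum_{t<\tau<a}d_\tau^2\Big).$$

Let $s'$ be the end of the stage of $a$. Call $a$ *quiet* if $\sum_{\tau=a}^{s'}d_\tau^2\le1$. The free continuation from $a$ is the process with zero past, except that each $\eta_\tau$ is shifted by $d_\tau$. Apply the Cauchy–Schwarz inequality to the ratio of the two densities. For a quiet fragile $a$ this gives

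$$\Pr(\tau^*>s')\le e^{1/2}\sqrt{\pi_a}\le2L^{-\gamma}.$$

By (4), the runs with a lasting entry at such an $a$ have total weight at most $3AL^{-\gamma}$.

Waiting to the end of a stage that contains a time which is not quiet costs a factor of at most $e^{-1/2}$. So the waiting factors of all the times that are not quiet sum to at most $L/(1-e^{-1/2})\le3L$. By (4), the runs starting at those times contribute at most $6AL\le6AM/L$.

**The total.** Give each marked run an extra factor $L^\gamma$. After an exit, the total weight of one wait followed by one run is then at most

$$2AM+L^\gamma\big(2AM/L+3AML^{-\gamma}+6AM/L\big)\le13AM,$$

whatever the earlier values. The same bound holds from time 0 if $0\notin I$. A run starting at time 0 contributes at most $4A$, by (4) and (5). A final wait contributes at most 1.

If each entry also carries a factor $w$, the sum over all histories is at most $(1+4A)\sum_{i\ge0}(13AMw)^i$. Hence

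**Lemma 3:** *If $L^2\le M\le m^{1/10}$ and $0\le w\le1/(26AM)$, then for every $Q$,*

$$\sum_IF_Q(I)\,w^{e(I)}L^{\gamma k(I)}\le10A .$$

## Probability of Leaving the Neighborhood of the Starting Basis

A *walk* is a random sequence $B_0,B_1,\dots$ of feasible bases, each equal to the one before or obtained from it by one exchange. The start may depend on the data in any way, and the walk need not lower $z$. It has *selectivity* $N\ge1$ if, given the data and the past, each column has probability at most $N/n$ of being the next to come in.

Fix $0<\varepsilon\le1$ and put

$$\varphi=\frac{\log m}{\sqrt{\log m}+\log N},\qquad u=e^{\sqrt{\log m}},\qquad L=\big\lceil(uN)^{12/\gamma}\big\rceil,\qquad R=\Big\lfloor\frac{\log m}{10\log L}\Big\rfloor-1 .$$

Then $R\ge\gamma\varphi/130-2$. With $c_0=\gamma\log(1.1)/130$ we have

$$e^{c_0\varphi}/1.21\le1.1^R\le u.$$

We estimate the probability of reaching distance $\varepsilon m$ from $B_0$ within $\frac13\varepsilon me^{c_0\varphi}$ steps. If $R\le0$, this is fewer than $\varepsilon m$ steps and the probability is zero. Otherwise let $T$ be the largest multiple of $L^{R+1}$ not exceeding $1.1^R\varepsilon m$. Since $L^{R+1}\le m^{1/10}$, we have $T\ge\frac13\varepsilon me^{c_0\varphi}$. Let the walk stand still once it reaches distance $\varepsilon m$, and suppose this happens by step $T$.

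**Choice of scale.** For $0\le i\le R$, cut the $T$ steps into $L^{R+1-i}$ equal blocks. Let $D_i$ be the sum, over the blocks, of the distance between the bases at the two ends. Every $D_i$ is at least $\varepsilon m$, and $D_0\le1.1^R\varepsilon m$. So some $i<R$ has $D_{i+1}\ge0.9D_i$.

For this $i$, put $M=L^{R+1-i}$, $S_\tau=B_{\tau T/M}$, and $D=D_i$. The histories have $D$ entries and $D$ exits in all. At each time the entries and exits are equal in number, and there are at most $T/M$ of each. Every column of $S_{s+L}\setminus S_s$ supplies a lasting entry in that stage, and every column of $S_s\setminus S_{s+L}$ supplies a lasting exit. Thus at most $0.1D$ entries and $0.1D$ exits fail to be lasting.

Suppose $G$ is regular. Let $U$ consist of the columns that have a coordinate below $\theta$ in the positive unit null vector of some $S_\tau$. Then the sets are feasible off $U$, and $|U|\le(M+1)m^{2/3}$. The histories in $U$ have $o(m)$ runs. There are at most $e^m$ choices for $U$ together with its histories.

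Take any $Q$. By Lemma 2, all but $T/\sqrt L=o(m)$ of the $D$ exchanges occur at stiff or fragile times. So the lasting entries at fragile times and the lasting exits at stiff times together number at least $0.8D-o(m)$. A run accounts for at most two of them. Writing $D'=\sum_{j\notin U}e(I_j)$, we obtain

$$D'\ge\varepsilon m/2,\qquad\sum_{j\notin U}k(I_j)\ge D'/4.\tag{6}$$

**Probability of the entries.** An entry of column $j$ at time $\tau$ requires $j$ to come in on one of the $T/M$ steps of block $\tau$. Different entries require different steps. Given the data, the prescribed $D'$ entries therefore all occur with probability at most $p^{D'}$, where $p=NT/(nM)$.

Put $w=puL^{-\gamma/4}$. Then

$$wM\le Nu^2L^{-\gamma/4}\le1/u\le1/(26A).$$

By (6), for every $Q$,

$$p^{D'}\le u^{-\varepsilon m/2}\prod_{j\notin U}w^{e(I_j)}L^{\gamma k(I_j)} .$$

Multiply the bound of Lemma 1 by $p^{D'}$ and insert this inequality under the integral. Sum over the histories outside $U$ by Lemma 3. Then sum over $U$, its histories, and $i$. The probability that $G$ is regular and the walk reaches distance $\varepsilon m$ by step $T$ is at most

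$$R\,e^{2m}\,u^{-\varepsilon m/2}(10A)^{Km}=o(e^{-m}).$$

Together with (1), this proves

**Theorem 1:** *Let the directions of the $P_j$ be independent and uniform, let $n\le Km$, and fix $0<\varepsilon\le1$. For large $m$, any walk of selectivity $N$ satisfies, with probability at least $1-e^{-m}$,*

$$|B_t\setminus B_0|<\varepsilon m\qquad\text{for all}\qquad t\le\frac{\varepsilon m}3\exp\Big(\frac{c_0\log m}{\sqrt{\log m}+\log N}\Big).$$

*Here $c_0>0$ is an absolute constant. If the program is infeasible there is no walk, and the condition is counted as satisfied.*

## Case of the Ball, Random Lists

From now on the $a_j$ are independent and uniform in a ball of $R^{m+1}$ centered on the cost axis, and $(2+\kappa)m\le n\le Km$. After scaling and adding a constant to the costs, the ball has center 0 and radius $\sqrt m$. Its one-dimensional marginals then have densities at most 1 that converge to the standard normal density, uniformly on bounded intervals. Their even moments are at most the normal ones. By the covering formula, the program is feasible with probability tending to 1.

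Let $B_0$ be chosen from the $P_j$ alone, as Phase I does. To apply Theorem 1, we show that bases near $B_0$ have many improving columns.

A given set is feasible with probability $2^{-m}$. If its value is at least $-\zeta$, each other column independently has $\delta_j\le-\zeta$ with probability at least $\frac12-2\zeta$. So the expected number of feasible bases with $z\ge-\zeta$ and fewer than $\alpha n$ such columns is at most

$$\binom n{m+1}2^{-m}\sum_{i<\alpha n}\binom ni\Big(\frac12+2\zeta\Big)^{n-m-1-i}.$$

Since $n\ge(2+\kappa)m$, we have $\binom n{m+1}2^{-n}\le e^{-cn}$. We can therefore fix $\alpha,\zeta>0$ so that this expectation tends to 0.

It remains to bound $z$ near $B_0$. The following statements hold with probability tending to 1. Each $P_j$ is between $\frac12$ and 2 times the corresponding column of $G$. Hence every feasible $\lambda$ has $|\lambda|_2\le C_1/\sqrt m$, for a constant $C_1$.

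Write $c_j=c_j'+c_j''$, where $c_j'=c_j$ if $|c_j|\le b$ and $c_j'=0$ otherwise. Since $Ec_j^4\le3$, Chebyshev's inequality gives $\sum(c_j'')^2\le4n/b^2$. For a large constant $b$, it follows that $|\sum c_j''\lambda_j|\le\zeta/2$ for all feasible $\lambda$.

Given the $P_j$ and $B_0$, the $c_j'$ are independent, symmetric, and bounded by $b$. Add any $q=\lceil\varepsilon m\rceil$ columns to $B_0$. The null vectors on these columns form a space of dimension $q+1$, whose unit sphere has a $\frac12$-net of at most $5^{q+1}$ points. By Hoeffding's inequality, the projection of $(c_j')$ on every such space has length at most $\zeta\sqrt m/(2C_1)$, except with probability

$$\binom nq5^{q+1}\exp\big(-\zeta^2m/(32C_1^2b^2)\big).$$

This tends to 0 for small $\varepsilon$. Then $|\sum c_j'\lambda_j|\le\zeta/2$ for the feasible $\lambda$ in all these spaces. We have proved

**Lemma 4:** *There are $\alpha,\zeta,\varepsilon>0$ such that, with probability tending to 1, every feasible basis within distance $\varepsilon m$ of $B_0$ has $|z|\le\zeta$ and at least $\alpha n$ columns with $\delta_j\le-\zeta$.*

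*Pricing by random lists* means the following. On each step, draw a uniformly random set of $N$ columns, and draw again if it contains no improving column. Then bring in any improving column of the list. The choice may be by most negative reduced cost, steepest edge, greatest improvement, or any other use of the data. For $N=1$ this is the Random-Edge rule.

While $\alpha n$ columns are improving, a list is accepted with probability at least $\alpha$. A given column therefore comes in with probability at most $N/(\alpha n)$. Stop the method at the first basis with fewer improving columns. The stopped walk has selectivity $N/\alpha$. With probability tending to 1, it stays within distance $\varepsilon m$ of $B_0$ for the time given by Theorem 1, and by Lemma 4 it has not stopped by then. Hence

**Theorem 2:** *Let the columns be independent and uniform in the ball, with $(2+\kappa)m\le n\le Km$. Let the starting basis be chosen without using the costs. Under pricing by random lists of length $N$, with probability tending to 1,*

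$$\mathrm{ITER}\ \ge\ T=\Big\lfloor c\,m\exp\Big(\frac{c\log m}{\sqrt{\log m}+\log N}\Big)\Big\rfloor .$$

The proof also shows where the randomization assumption of [8] fails for these rules. Suppose the most negative reduced cost in the list is chosen. On each of the first $T$ steps, $\delta_s\le-\zeta$ with conditional probability at least $\alpha$. So at least $\alpha T/2$ of the steps are of this kind, with probability tending to 1. Since $z$ falls by at most $2\zeta$, their values $\lambda_s$ sum to at most 2. Their average is $O(1/T)$, which is $o(1/m)$ when $N=m^{o(1)}$.

## Case of the Ball, Segments in a Fixed Order

Cut the columns into consecutive segments of length $N\le\kappa m/8$. *Pricing by ordered segments* means bringing in any improving column of the first segment that has one. For $N=1$ this is Bland's rule. Let the starting basis lie among the first $(2+\kappa/2)m$ columns. Such a basis exists with probability tending to 1, and otherwise we count no steps.

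Let $j\ge(2+\kappa/2)m$ be the end of a segment, and let $B(j)$ be the optimal basis for the first $j$ columns. No later column comes in until $B(j)$ has been reached. Therefore

$$\mathrm{ITER}\ge\sum_j|B(j)\setminus B(j+N)|,\tag{7}$$

and the sum has at least $\kappa m/(4N)$ terms. We show that each term is likely to be large. If few basic columns are released, the plane must turn far to clear the new columns, and it then cuts off some old ones.

Let $\psi(a)=h+g\cdot a$, with $|g|=1$, be the signed distance above the solution plane of $B(j)$. With probability tending to 1, the first $j$ points cover the center of the ball, so $h\ge0$. Also with probability tending to 1, the matrix of basic columns has norm at most $C\sqrt m$, since the $a_j$ are bounded multiples of Gaussian vectors.

Condition on $B(j)$ and its columns, assuming these two properties. The other old columns, at least $m$ in number, are then independent and uniform in the part of the ball where $\psi\ge0$. The $N$ new columns are independent and uniform in the whole ball. The norm bound implies that any hyperplane through $m/2$ or more basic columns is within distance $C$ of the center. In particular $h\le C$.

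Fix an integer $1\le q\le m/2$ and put $W=q\log(em/q)$. Suppose that some new column is improving and that at most $q$ columns of $B(j)$ are absent from $B(j+N)$. The new solution plane meets the old one and differs from it. It is therefore the zero set of a function

$$\psi'(a)=b\,\psi(a)+h'+v\cdot a,\qquad v\perp g,\quad|v|=1,$$

which is nonnegative at all $j+N$ columns. The function $h'+v\cdot a$ vanishes at the retained basic columns. So $|h'|\le C_2$, a constant. Also, $v$ lies in one of $\binom{m+1}q$ subspaces of dimension $q$, all fixed by the conditioning. Let $\mathcal V$ be the set of unit vectors in these subspaces.

**The new columns bound $b$.** Each new column has $\psi\le-1$ with probability at least $c$. So with probability at least $c$ there are $k\ge cN$ such columns. Let $\bar a$ be their average. Given their values of $\psi$, their components orthogonal to $g$ are independent and uniform in balls of radius at most $\sqrt m$. Hence $Ee^{t\,v\cdot\bar a}\le e^{t^2/2k}$ for each $v\in\mathcal V$.

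The $\frac12$-nets of the unit spheres of the subspaces have at most $e^{CW}$ points in all. So, with conditional probability at least $\frac12$, we have $v\cdot\bar a\le C\sqrt{W/N}$ throughout $\mathcal V$. Since $\psi'(\bar a)\ge0$ and $\psi(\bar a)\le-1$, this gives

$$b\le b^*=C\big(1+\sqrt{W/N}\big),\qquad b^*\ge1.$$

**The old columns exclude such a $b$.** With probability tending to 1, the number $k'$ of old nonbasic columns in the slab $0\le\psi\le1/b^*$ is at least $cm/b^*$. If $b\le b^*$, all of them must satisfy $v\cdot a\ge-C_2-1$.

Given which columns these are, they are independent and uniform in the slab. For each $v\in\mathcal V$, the half-space $v\cdot a<-C_2-1$ has measure at least $c$ in the slab. These half-spaces cut out at most $e^{CW}$ subsets of any $2k'\le2Km$ points. By the sampling theorem, one of them is missed with probability at most $2e^{CW-ck'}$. This tends to 0 if $Wb^*\le c_1m$, for a sufficiently small constant $c_1$.

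The last condition holds when $W$ is at most a small constant times $m^{2/3}N^{1/3}$. It therefore holds for

$$q=\big\lfloor c\,m^{2/3}N^{1/3}/\log(2m/N)\big\rfloor .$$

So each term of (7) exceeds this $q$ with probability bounded away from zero. Summing, we obtain

**Theorem 3:** *Let the columns be independent and uniform in the ball, with $(2+\kappa)m\le n\le Km$. Let the starting basis lie among the first $(2+\kappa/2)m$ columns. Under pricing by ordered segments of length $N\le\kappa m/8$, for large $m$,*

$$E\,\mathrm{ITER}\ \ge\ c\,m\,\frac{(m/N)^{2/3}}{\log(2m/N)} .$$

## Expected Number of Iterations

The table collects the results, under the assumptions of Theorems 2 and 3.

**TABLE: LOWER BOUND ON $E\,\mathrm{ITER}/m$ AS $m\to\infty$**

| Pricing | Theorem | Lower bound |
|---|---|---|
| Random-Edge | 2 | $c\,e^{c\sqrt{\log m}}$ |
| Random lists, $N\le e^{\sqrt{\log m}}$ | 2 | $c\,e^{c\sqrt{\log m}}$ |
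| Random lists, $N=m^{a}$, fixed $0<a<1$ | 2 | $c\,e^{c/a}$ |
| Bland's rule | 3 | $c\,m^{2/3}/\log m$ |
| $p$ ordered segments, $p\ge8K/\kappa$ | 3 | $c\,p^{2/3}/\log p$ |

The constants are small, and nothing is claimed for the sizes $m\le5000$ tabulated in [8]. Neither theorem gives a superlinear bound when the most negative of all $n$ reduced costs is chosen. If the linear estimate holds for that rule, it depends on the breadth of the pricing. It is lost when the same choice is made within a random list of $m^{o(1)}$ columns, or within ordered segments of length $o(m)$.

## Acknowledgments

The model and the question are Dantzig's [8]. Bounding a probability by the expected volume of approximate solutions, as in Lemma 1, is a form of the first moment (Kac–Rice) method. Finding a scale on which a path is nearly geodesic is the idea of coarse differentiation [9]. Passing through the optima of initial sets of columns is familiar from incremental algorithms for linear programming.

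## References

[1] ADLER, I. and N. MEGIDDO, "A Simplex Algorithm Whose Average Number of Steps Is Bounded between Two Quadratic Functions of the Smaller Dimension," *J. ACM*, Vol. 32 (1985), pp. 871–895.

[2] AVIS, D. and V. CHVÁTAL, "Notes on Bland's Pivoting Rule," *Mathematical Programming Study*, Vol. 8 (1978), pp. 24–34.

[3] BALOGH, J. and R. PEMANTLE, "The Klee–Minty Random Edge Chain Moves with Linear Speed," *Random Structures and Algorithms*, Vol. 30 (2007), pp. 464–483.

[4] BLUMER, A., A. EHRENFEUCHT, D. HAUSSLER and M.K. WARMUTH, "Learnability and the Vapnik–Chervonenkis Dimension," *J. ACM*, Vol. 36 (1989), pp. 929–965.

[5] BORGWARDT, K.H., *The Simplex Method: A Probabilistic Analysis*, Springer, 1987.

[6] BORGWARDT, K.H. and P. HUHN, "A Lower Bound on the Average Number of Pivot-Steps for Solving Linear Programs, Valid for All Variants of the Simplex-Algorithm," *Mathematical Methods of Operations Research*, Vol. 49 (1999), pp. 175–210.

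[7] BOUCHERON, S., G. LUGOSI and P. MASSART, *Concentration Inequalities*, Oxford University Press, 2013.

[8] DANTZIG, G.B., "Expected Number of Steps of the Simplex Method for a Linear Program with a Convexity Constraint," Technical Report SOL 80-3R, Stanford University, 1980.

[9] ESKIN, A., D. FISHER and K. WHYTE, "Coarse Differentiation of Quasi-isometries I," *Annals of Mathematics*, Vol. 176 (2012), pp. 221–260.

[10] FRIEDMANN, O., T.D. HANSEN and U. ZWICK, "Subexponential Lower Bounds for Randomized Pivoting Rules for the Simplex Algorithm," *Proc. 43rd ACM Symposium on Theory of Computing* (2011), pp. 283–292.

[11] KASHIN, B.S., "Diameters of Some Finite-Dimensional Sets and Classes of Smooth Functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, Vol. 41 (1977), pp. 334–351.

[12] KUHN, H.W. and R.E. QUANDT, "An Experimental Study of the Simplex Method," *Proceedings of Symposia in Applied Mathematics*, Vol. XV, AMS, 1963.

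[13] VERSHYNIN, R., *High-Dimensional Probability*, Cambridge University Press, 2018.

[14] WENDEL, J.G., "A Problem in Geometric Probability," *Mathematica Scandinavica*, Vol. 11 (1962), pp. 109–111.
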